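# ON THE APPROXIMATE MINIMIZATION OF QUASICONVEX FUNCTIONALS BY QUADRATURE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A finite element computation of the minimum of a nonlinear integral seldom evaluates the integral. It evaluates a quadrature sum, with the same rule on every cell of every mesh. One therefore needs to know whether the lower semicontinuity which makes the original problem solvable survives this replacement.

Daniel [5], in his theory of approximate minimization, singled out the quadrature step as a difficulty for the Rayleigh–Ritz method. He also traced an error in a convergence proof for a difference method to a missing semicontinuity hypothesis. In his one-dimensional example the hypothesis is convexity; for vector functions of several variables it is Morrey's quasiconvexity. In this note we ask which quadrature rules give the correct minimum for every quasiconvex integrand. We treat Lagrange elements on uniform cubic or Kuhn meshes in dimension $d\ge2$, rules with nonnegative weights, and integrands of quadratic growth.

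The customary rules do not. On every element except the linear simplex, each finite rule whose points avoid the faces of the mesh cubes gives a wrong limit for some smooth, strongly quasiconvex, isotropic energy of maps $\mathbb R^d\to\mathbb R^d$ (Theorem 3.1). This includes Gauss rules of every order.

When the number of components is unrestricted we obtain a complete answer (Theorem 4.1). Apart from the linear simplex, only the bilinear element in the plane admits any rule other than exact integration. Its admissible rules are characterized by an inequality for convex functions. The trapezoidal rule is among them, but no finite rule which is exact for quadratics is.

## 2. DISCRETIZATION BY QUADRATURE

Let $d\ge2$, let $C=[0,1]^d$, and let $\Omega$ be its interior. We divide $\mathbb R^d$ into elements in one of two ways: into the integer translates of $C$, or into the Kuhn simplices cut out by the hyperplanes $x_i\in\mathbb Z$ and $x_i-x_j\in\mathbb Z$.

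Fix $k\ge1$. Let $S$ consist of the continuous functions having degree at most $k$ in each variable on each cube (the element $Q_k$), or total degree at most $k$ on each simplex (the element $P_k$). The nodes are the points of $k^{-1}\mathbb Z^d$. Let $\hat C$ be the disjoint union of the closed elements in $C$. At a point of $\hat C$, or of an integer translate, gradients are taken from within the element to which the point belongs.

**Definition 2.1** A *rule* is a probability measure $\mu$ on $\hat C$ with $\mu(T)=|T|$ for each element $T$. It is *finite* if its support is finite. Lebesgue measure is called *exact integration*.

For a continuous function $V$ on $\mathbb R^{m\times d}$ which is bounded below, put
$$V^{qc}(A)=\inf\Big\{\int_\Omega V(A+\nabla U)\,dx:\ U\in W_0^{1,\infty}(\Omega;\mathbb R^m)\Big\}.$$
Then $V$ is quasiconvex if $V^{qc}=V$. In general $V^{qc}$ is the largest quasiconvex function below $V$, and it is continuous and convex along rank-one lines [4]. We call $W$ *admissible* if it is quasiconvex and $c|F|^2-c'\le W(F)\le c'(1+|F|^2)$ with $c,c'>0$.

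Given an admissible $W$, a matrix $A$, and $b\in L^2(\Omega;\mathbb R^m)$, we wish to minimize
$$f(u)=\int_\Omega [W(A+\nabla u)-b\cdot u]\,dx\qquad\text{over } E=W_0^{1,2}(\Omega;\mathbb R^m).$$
This functional is weakly lower semicontinuous and attains its minimum [4]. Let $E_n$ consist of those $u\in E$ with $u(\cdot/n)$ the restriction of a function in $S^m$. The approximating problem is to minimize over $E_n$
$$f_n(u)=n^{-d}\sum_{\alpha\in\{0,\dots,n-1\}^d}\int W\Big(A+\nabla u\big(\tfrac{\alpha+z}{n}\big)\Big)\,d\mu(z)-\int_\Omega b\cdot u\,dx .$$
Interpolating smooth functions of compact support, which are dense in $E$, we find for every rule that
$$\limsup_{n\to\infty}\ \inf f_n\le\min f. \tag{2.1}$$

**Definition 2.2** A rule is *reliable* if $\inf f_n\to\min f$ for all $m$, all admissible $W$, and all $A$ and $b$.

**Definition 2.3** A rule *fails for $m$ components* if (2.1) is strict for $b=0$, some $A$, and some $W$ on $\mathbb R^{m\times d}$ such that $W-|F|^2\in C_c^\infty$ and $W-\gamma|F|^2$ is quasiconvex for some $\gamma>0$.

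**Remark.** In this situation $f(u)\ge f(0)+\gamma\|\nabla u\|_2^2$. The exact minimizer is thus unique and smooth, and it lies in every $E_n$.

If $\varphi\in S^m$ has integer period $N$ in each variable, the *sampled distribution* $\nu$ of $A+\nabla\varphi$ is defined by
$$\int V\,d\nu=N^{-d}\sum_{\alpha\in\{0,\dots,N-1\}^d}\int V(A+\nabla\varphi(\alpha+z))\,d\mu(z).$$
For $m=d$ we call $V$ *isotropic* if $V(RFR')=V(F)$ for all rotations $R,R'$; this includes frame indifference.

**Lemma 2.1** Let $V$ be continuous, bounded below, and at most $c(1+|F|^2)$. If $\int V\,d\nu<V^{qc}(A)$ for such a sampled distribution, then $\mu$ fails for $m$ components. If $V$ is isotropic, the integrand $W$ may be taken isotropic.

*Proof:* Put $W_1=\max\{V^{qc},(c+1)|F|^2-R\}$, with $R$ so large that $W_1=V^{qc}$ at $A$ and on the support of $\nu$. Then $W_1$ is quasiconvex, it equals $(c+1)|F|^2-R$ outside a ball, and $\int W_1\,d\nu<W_1(A)$. This inequality persists if we convolve with a narrow radial mollifier and add a small multiple of $|F|^2$. After a normalization we obtain $W$ as in Definition 2.3, with $\int W\,d\nu<W(A)$. Each step preserves isotropy.

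Let $\varphi_n\in S^m$ agree with $\varphi$ at the nodes in $(0,n)^d$ and vanish at all other nodes. The functions $u_n(x)=n^{-1}\varphi_n(nx)$ lie in $E_n$ and have uniformly bounded gradients. Hence $f_n(u_n)\to\int W\,d\nu<W(A)=\min f$. Q.E.D.

The passage from measures to integrands here is the duality of Kinderlehrer and Pedregal [8]. We also need the following standard fact.

**Lemma 2.2** Let $Z$ be a compact metric space and $G:Z\to\mathbb R^{m\times d}$ continuous. Let $U^j\in W^{1,2}(\Omega;\mathbb R^m)$ and measurable $z^j:\Omega\to Z$ satisfy $\|\nabla U^j-G(z^j)\|_2\to0$. Then there are probability measures $\nu_x$ on $Z$ and a Lipschitz map $U$ with the following properties. Along a subsequence, $\psi(z^j)$ converges weak* to $\int\psi\,d\nu_x$ for every continuous $\psi$. Every minor of $\nabla U(x)$, of any order, is almost everywhere the $\nu_x$-average of the same minor of $G$.

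*Proof:* By Zhang's truncation lemma [13], we may change $U^j$ on sets of measure tending to zero so as to make the sequence uniformly Lipschitz. Now apply the existence theorem for Young measures and the weak* continuity of minors [10]. Q.E.D.

For the rules used in practice, a wrong minimum value leads to wrong minimizers as well.

**Proposition 2.1** Suppose that $\mu$ integrates $\nabla\varphi$ and $|\nabla\varphi|^2$ exactly over $C$ for all $\varphi\in S$, and that it fails for $m$ components with the data $W,A$. Then there are a constant load $b$ and a subsequence along which the minimizers $\hat u_n$ of $f_n$ are bounded in $E$, but none of their weak limit points minimizes $f$.

*Proof:* Fix a vector $b_0\ne0$, and let $e(t)$ and $e_n(t)$ be the minima of $f$ and $f_n$ for $b=tb_0$. Since $f_n-f$ is uniformly bounded, the $\hat u_n$ exist and are bounded, and the concave functions $e_n$ are locally uniformly bounded. A subsequence converges locally uniformly to a concave $e_\infty$, and $e_\infty(0)<e(0)$.

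The function $W_0(F)=|F|^2-((R-|F|)^+)^2$ is convex. For large $R$ we have $W_0\le W$, with equality when $|F|\ge R$. Let $u_t$ minimize the functional $f^0$ obtained from $f$ by replacing $W$ with $W_0$. Jensen's inequality on each mesh cube, together with the weak lower semicontinuity of convex integrals, gives
$$e_\infty(t)\ge f^0(u_t)\ge e(t)-\sup(W-W_0)\,\big|\{|A+\nabla u_t|<R\}\big| .$$
Let $\omega\in E$ solve $-2\Delta\omega=b_0$. Completing the square gives $\|\nabla u_t-t\nabla\omega\|_2\le R$. Since $\nabla\omega\ne0$ almost everywhere, the last measure tends to zero as $t\to\infty$.

Thus $e_\infty-e$ is locally Lipschitz and not constant on $[0,\infty)$. At some $t>0$ both functions are differentiable and $e_\infty'(t)\ne e'(t)$. For this $t$, every minimizer of $f$ has $\int b_0\cdot u=-e'(t)$, whereas $\int b_0\cdot\hat u_n\to-e_\infty'(t)$. Q.E.D.

For linear problems it is classical that a rule of sufficiently high degree does no harm [3, Section 4.1]. For quasiconvex energies, Grekas, Koumatos, Makridakis and Vikelis [7] prove convergence of discontinuous Galerkin methods with the integrals evaluated exactly. They point out that discrete gradients which are not true gradients endanger lower semicontinuity. Liu, Huang, Yao and Shen [9] exhibit negative modes of the Hessian caused by inexact integration of a volumetric term. The failures below are of another kind, since they persist when all quadratic forms and all minors of the gradient are integrated exactly.

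## 3. THE COLLAPSE OF A CELL

In this section $m=d$ and $\mu$ is finite. We assume one of the following.

(a) The element is not $P_1$, and no point of $\mu$ lies on $\partial C$.

(b) The degree $k$ is at least three.

**Proposition 3.1** There is $\Phi\in S^d$, equal to the identity outside a bounded set, such that at each point $\alpha+z$ with $\alpha\in\mathbb Z^d$ and $z\in\operatorname{supp}\mu$, either $\nabla\Phi=0$ or $\det\nabla\Phi>0$. The first alternative occurs at least once.

*Proof:* Assume (a). It suffices to make $\Phi$ constant on $C$, with positive Jacobian in the interior of every other cube.

For $Q_k$, move all vertices of $C$ to its center and interpolate multilinearly. Put $y_i=x_i-\frac12$. By symmetry we need only consider a neighboring cube in which $\frac12<y_i<\frac32$ for $i$ in a nonempty set $I$, and $|y_i|<\frac12$ otherwise. There, with $B=\prod_{i\in I}(\frac32-y_i)\in(0,1)$,
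$$\Phi_i-\tfrac12=y_i-\tfrac12B\quad(i\in I),\qquad \Phi_i-\tfrac12=y_i(1-B)\quad(i\notin I).$$
Hence $\det\nabla\Phi=(1-B)^{d-|I|}\big(1-\frac12\sum_{i\in I}\partial_iB\big)>0$.

For $P_k$ with $k\ge2$, take $\Phi=\rho x$, where
$$\rho=\min\{1,\ \max_i(x_i-1)^++\max_j(-x_j)^+\}.$$
On each simplex $\rho$ is one of $0$, $1$, $x_i-1$, $-x_j$, $x_i-1-x_j$. Therefore $\Phi\in S^d$ and $x\cdot\nabla\rho\ge0$. Since $\rho$ vanishes exactly on $C$, we have $\det\nabla\Phi=\rho^{d-1}(\rho+x\cdot\nabla\rho)>0$ off $C$.

Now assume (b), and let $z_0$ be a point of $\mu$. Put $\Psi(x)=\tau(|x|)x$, where $\tau$ is smooth and nondecreasing, $\tau(r)=r^2$ for $r\le\frac12$, and $\tau(r)=1$ for $r\ge1$. Then $\nabla\Psi(0)=0$, and $\det\nabla\Psi>0$ elsewhere. Let $\Phi$ interpolate $z_0+R\Psi((x-z_0)/R)$. The interpolation is exact on elements lying within distance $R/2$ of $z_0$, where the map is cubic, and on those lying beyond distance $R$. On the others the error in the gradient is $O(1/R)$. For large $R$, therefore, $\det\nabla\Phi>0$ except at $z_0$. Q.E.D.

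Fix $L\ge1$, and let $K$ be the set of matrices with positive determinant and all singular values in $[1/L,L]$.

**Proposition 3.2** There is a constant $J$ such that, for all $U\in W_0^{1,\infty}(\Omega;\mathbb R^d)$ and all measurable $H:\Omega\to K\cup\{0\}$,
$$|\{H=0\}|\le J\int_\Omega|I+\nabla U-H|^2dx .$$

*Proof:* Apply Lemma 2.2 to any sequence with $Z=K\cup\{0\}$ and $G$ the identity. Call the limiting map $Y$, and put $\theta(x)=\nu_x(K)$. In the operator norm, $\|\nabla Y\|\le L\theta$, while $\det\nabla Y\ge L^{-d}\theta$. Thus $\|\nabla Y\|^d\le L^{2d}\det\nabla Y$, so $Y$ is quasiregular. Such a map is constant or has positive Jacobian almost everywhere [11, Chapter II]. In the first case $\theta=0$ almost everywhere. In the second $0<L^{-d}\theta\le L^d\theta^d$, so that $\theta\ge\theta_0:=L^{-2d/(d-1)}$ almost everywhere.

Call a cube *thin* if $H\ne0$ on less than the fraction $\theta_0/2$ of it. By this dichotomy and scaling, there is $\delta>0$ with the following property. If a cube $D$ is not thin but one of its $2^d$ dyadic children is, then $\int_D|I+\nabla U-H|^2\ge\delta|D|$.

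If $\Omega$ is not thin, almost every point of $\{H=0\}$ lies in a dyadic cube $D$ of this kind. Summing over the maximal ones gives the estimate with $J=1/\delta$. If $\Omega$ is thin, then $\int(I+\nabla U)=I$ and $L\theta_0\le1$ give $\|I+\nabla U-H\|_2\ge\frac12$, and $J=4$ suffices. Q.E.D.

Proposition 3.2 is a transition layer estimate of the type proved by Ball and James [2], and the dichotomy behind it belongs to the theory of quasiregular Young measures of Astala and Faraco [1]. Its use here is that the quadrature points do not see the transition layer of $\Phi$.

**Theorem 3.1** Let $\mu$ be a finite rule satisfying (a) or (b). Then $\mu$ fails for $d$ components, with $A=I$ and an isotropic integrand.

*Proof:* Repeat $\Phi(x)-x$ with a large integer period to obtain a periodic $\varphi\in S^d$. The sampled distribution $\nu$ of $I+\nabla\varphi$ has an atom at $0$, and for large $L$ its finitely many other atoms lie in $K$. The function
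$$V(F)=\min\{J|F|^2-1,\ J\operatorname{dist}^2(F,K)\}$$
is isotropic, and $\int V\,d\nu\le-\nu(\{0\})<0$. Proposition 3.2 gives $V^{qc}(I)\ge0$. Now apply Lemma 2.1. Q.E.D.

## 4. CHARACTERIZATION OF RELIABLE RULES

To treat all rules we sample every finite element function of period three at once. We shall show that a map whose gradient stays near these samples must rebuild the mesh, locally at some scale of its own. The question then reduces to one about a single cell. The device of restricting oscillations by components which depend on one variable is familiar from Šverák's example [12].

Let $S_3$ consist of the functions in $S$ with period $3$ in each variable; its dimension is $(3k)^d$. Let $Z$ be the disjoint union of the closed elements of $(\mathbb R/3\mathbb Z)^d$, and let $\pi:Z\to\hat C$ be reduction modulo $1$. For $a\in\mathbb Z/3\mathbb Z$, let $Z_{i,a}$ be the union of the elements in the slab $a\le z_i\le a+1$, and let $\chi_{i,a}$ be its indicator function.

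Let $\lambda_a$ be the $3$-periodic piecewise linear function equal to $1$ at $a+2$ and to $0$ at $a$ and $a+1$. The functions $\lambda_{i,a}(z)=\lambda_a(z_i)$ lie in $S_3$, and
$$\nabla\lambda_{i,a}=(\chi_{i,a+1}-\chi_{i,a+2})e_i,\qquad \nabla(\lambda_{i,a+2}-\lambda_{i,a+1})=(3\chi_{i,a}-1)e_i. \tag{4.1}$$

**Definition 4.1** A measurable family $(\nu_x)_{x\in C}$ of probability measures on $Z$ (respectively $\hat C$) is *compatible* if there is a linear map $\varphi\mapsto U_\varphi$ from $S_3$ (respectively $S$) into the Lipschitz functions on $C$ such that, almost everywhere,
$$\nabla U_\varphi=\int\nabla\varphi\,d\nu_x,\qquad \nabla U_\varphi\wedge\nabla U_\zeta=\int\nabla\varphi\wedge\nabla\zeta\,d\nu_x. \tag{4.2}$$
A *cell pattern* is a compatible family on $\hat C$ for which one can arrange that $U_\varphi=\varphi$ at the vertices of $C$. Its *distribution* is $\sigma=\int_C\nu_x\,dx$.

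**Proposition 4.1** Let $(\nu_x)$ be a compatible family on $Z$, put $q_{i,a}(x)=\nu_x(Z_{i,a})$, and let $M\ge3$ be an integer. Suppose that each $q_{i,a}$ has positive integral over each of the $M^d$ subcubes of side $1/M$, and that not all $q_{i,a}$ equal $\frac13$ almost everywhere. Then there are $x^0\in\mathbb R^d$ and $\ell$, with $0<|\ell|\le1/M$, such that
$$\xi\mapsto\pi_\#\nu_{x^0+\ell(\alpha+\xi)}$$
is a cell pattern whenever $\alpha\in\mathbb Z^d$ and $x^0+\ell(\alpha+C)\subset(1/M,1-1/M)^d$.

*Proof:* **Step 1.** By (4.1), both $q_{i,a}$ and $y_{i,a}:=U_{\lambda_{i,a}}$ depend on $x_i$ alone, and
$$y_{i,a}'=q_{i,a+1}-q_{i,a+2}. \tag{4.3}$$
Applying (4.2) to $\lambda_{i,a+2}-\lambda_{i,a+1}$ and $\varphi$ gives
$$q_{i,a}\,\partial_jU_\varphi=\int\chi_{i,a}\,\partial_j\varphi\,d\nu_x\qquad(j\ne i).$$
Let $\Sigma_{i,a}\subset[0,1]$ be the support of the measure $q_{i,a}(t)\,dt$; it is not empty. If $\varphi$ vanishes on $Z_{i,a}$, it follows by continuity that $U_\varphi$ is constant on each section $\{x_i=t\}$ with $t\in\Sigma_{i,a}$.

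A nodal basis function $\varphi$ of $S_3$ vanishes on at least one slab in each direction. Sections in different directions meet, so $U_\varphi$ takes a single value on all the sections just described. We subtract this value for each basis function and extend linearly. A function vanishing on a slab is a combination of basis functions vanishing on it. Hence
$$U_\varphi=0\ \text{ on }\{x_i\in\Sigma_{i,a}\}\quad\text{whenever }\varphi=0\text{ on }Z_{i,a}. \tag{4.4}$$
Let $\ell$ be the constant $U_1$. Then $\sum_a y_{i,a}=\ell$, and $y_{i,a}=0$ on $\Sigma_{i,a}$.

**Step 2.** Almost everywhere on $\{q_{i,a}>0\}$ we have $y_{i,a}'=0$, that is, $q_{i,a+1}=q_{i,a+2}$. So at almost every $t$, either one of the three numbers $q_{i,a}(t)$ is $1$, or all are $\frac13$.

If the second case had positive measure, some $t$ would lie in all three sets $\Sigma_{i,a}$. By (4.4), applied to the basis functions, every $U_\varphi$ would vanish on $\{x_i=t\}$. Then $y_{j,a}\equiv0$, and so $q_{j,a}\equiv\frac13$, for all $a$ and all $j\ne i$. Exchanging the roles of $i$ and $j$ would give $q_{i,a}\equiv\frac13$ too, contrary to hypothesis. Thus each $q_{i,a}$ takes only the values $0$ and $1$.

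**Step 3.** Fix $i$ and omit it from the notation. The curve $y=(y_0,y_1,y_2)$ lies in the plane $\sum y_a=\ell$, on the union of the three lines $y_a=0$. Put $\lambda=(\lambda_0,\lambda_1,\lambda_2)$. Where $q_a=1$ the curve is on line $a$, and by (4.3) its velocity is the nonzero constant value of $\lambda'$ on $(a,a+1)$. In particular, it spends no time at the intersections of the lines.

Removing the intersections leaves six open rays and, if $\ell\ne0$, the open sides of a triangle. If $y(t)$ lies on one of the rays, the curve stays on that ray for all later times or for all earlier times. One $q_a$ is then identically $1$ on $(t,1)$ or on $(0,t)$. The hypothesis excludes this for $t\in[1/M,1-1/M]$.

Consequently $\ell\ne0$, and on this interval $y$ runs around the triangle $\ell\lambda(\mathbb R)$ with the velocity of $t\mapsto\ell\lambda(t/\ell)$. For some $x_i^0$ we therefore have there
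$$y(t)=\ell\lambda\big((t-x^0_i)/\ell\big),\qquad q_a(t)=1\ \text{ if }\ (t-x_i^0)/\ell\in(a,a+1)\bmod3 .$$
All three values of $a$ occur in $(1/M,2/M)$, so $|\ell|\le1/M$.

**Step 4.** On a cube $x^0+\ell(\alpha+C)$ as in the statement, $\nu_x$ is carried by the elements of $\alpha+C$ modulo $3$. Let $x=x^0+\ell\beta$ be a vertex of this cube. Then $x_i\in\Sigma_{i,\beta_i-1}\cap\Sigma_{i,\beta_i}$ for all $i$. Each nodal basis function other than the one at $\beta$ vanishes on one of the corresponding slabs, so its $U$ vanishes at $x$. The basis functions sum to $1$; hence $U_\varphi(x)=\ell\varphi(\beta)$ for all $\varphi\in S_3$.

Every function of $S$, restricted to $C$, has the form $\varphi(\alpha+\cdot)$ with $\varphi\in S_3$ chosen linearly. The functions $\ell^{-1}U_\varphi(x^0+\ell(\alpha+\xi))$ then meet the requirements of Definition 4.1. Q.E.D.

**Proposition 4.2** Suppose that a continuous function $\psi$ on $\hat C$ satisfies $\int\psi\,d\mu<0$, while $\int\psi\,d\sigma\ge0$ for the distribution of every cell pattern. Then the hypothesis of Lemma 2.1 holds with $A=0$ and $m=(3k)^d-1$.

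*Proof:* Let the components of $\Phi\in S_3^m$ form a basis of $S_3$ modulo constants, and let $G=\nabla\Phi$ on $Z$. Put $\eta=-\frac12\int\psi\,d\mu$, and choose an integer $M\ge4$ with $4d\|\psi\|_\infty<M\eta$. For a Lipschitz map $U$ into $\mathbb R^m$ and a measurable map $z$ into $Z$, defined on a cube $D$, put
$$\mathcal E(D)=\int_D\big[\psi(\pi z)+\eta+J|\nabla U-G(z)|^2\big]dx .$$
We use three terms.

- A cube is *balanced* if every $\chi_{i,a}(z)$ has mean at least $\frac14$ on it.
- It is *mixed* if its $M^d$ equal subcubes are all balanced.
- It is *critical* if it is mixed but one of its $2^d$ dyadic children is not.

We claim that for large $J$ we have $\mathcal E(D)\ge0$ whenever $D$ is critical, whatever $U$ and $z$ may be. If not, scaling gives pairs $(U^j,z^j)$ for which $\Omega$ is critical and $\mathcal E(\Omega)<0$, with $J\to\infty$. Lemma 2.2 yields a compatible family on $Z$. Every $q_{i,a}$ has mean at least $\frac14$ on each subcube of side $1/M$, and some $q_{i,a}$ has mean at most $\frac14$ on a subcube of side $1/(2M)$. Thus Proposition 4.1 applies. The cubes which it provides cover $(2/M,1-2/M)^d$, and $\int\psi\circ\pi\,d\nu_x$ has nonnegative integral over each of them. Hence, along the subsequence,
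$$\lim_j\int_\Omega\psi(\pi z^j)\,dx\ge-4d\|\psi\|_\infty/M>-\eta ,$$
which contradicts $\mathcal E(\Omega)<0$.

Next we show that, for large $J$, $\mathcal E(\Omega)\ge0$ for all $U\in W_0^{1,\infty}$ and all $z$. By (4.1), $3\chi_{i,a}-1$ is a linear function of $G$, and $\int\nabla U=0$. If $\Omega$ is not balanced, $\|\nabla U-G(z)\|_2$ therefore exceeds a fixed positive number, and the assertion is clear.

Otherwise extend $U$ and $z$ periodically. The cube $(0,M)^d$ is then mixed. Subdivide it dyadically, stopping at each critical cube; every cube encountered is mixed, and hence balanced. A point at which the process never stops lies in arbitrarily small balanced dyadic cubes. Two of the three functions $\chi_{1,a}(z)$ vanish at that point, so it is not a Lebesgue point of all of them. The stopping cubes thus tile $(0,M)^d$ up to a null set, and summing over them gives $M^d\mathcal E(\Omega)\ge0$.

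Finally, put
$$V(F)=\min_{z\in Z}\{\psi(\pi z)+J|F-G(z)|^2\}.$$
Choosing the minimizing $z$ measurably, we obtain $V^{qc}(0)\ge-\eta$. The sampled distribution $\nu$ of $\nabla\Phi$ satisfies $\int V\,d\nu\le\int\psi\,d\mu=-2\eta$. Q.E.D.

It remains to examine the cell patterns.

**Definition 4.2** For $d=2$, a *quasi-copula* [6] is a Lipschitz function $v$ on $C$ with $\nabla v\in[0,1]^2$ almost everywhere and $v=x_1x_2$ on $\partial C$. Let $\mathcal R$ be the set of probability measures $\sigma$ on $C$ for which some quasi-copula $v$ satisfies
$$\int_C\Psi(\partial_2v,\partial_1v)\,dx\le\int\Psi\,d\sigma\quad\text{for all continuous convex }\Psi\text{ on }C. \tag{4.5}$$

**Remark.** The set $\mathcal R$ is convex, since we may average the functions $v$. It is weak* closed, by Ascoli's theorem and the weak lower semicontinuity of convex integrals.

**Proposition 4.3** For $Q_1$ with $d=2$, the distribution of every cell pattern lies in $\mathcal R$. For every other element except $P_1$, that distribution is Lebesgue measure.

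*Proof:* Put $\bar z(x)=\int z\,d\nu_x$. In the first case $v=U_{x_1x_2}$ has $(\partial_2v,\partial_1v)=\bar z\in[0,1]^2$. Its values at the vertices are $0,0,0,1$, which forces $v=x_1x_2$ on each side. Jensen's inequality gives (4.5).

In the remaining cases either $k\ge2$, or the element is $Q_1$ and $d\ge3$. For $i\ne j$ we have
$$\nabla U_{x_ix_j}=\bar z_je_i+\bar z_ie_j .$$
If $l\ne i$, then $\partial_l\bar z_i=0$. This follows from $\nabla U_{x_i^2}=2\bar z_ie_i$ when $k\ge2$, and from the displayed formula with $j\notin\{i,l\}$ when $d\ge3$. The formula also gives $\partial_i\bar z_i=\partial_j\bar z_j$. Thus $\bar z=\kappa x+c$ with $\kappa$ and $c$ constant, and
$$U_{x_ix_j}=\kappa x_ix_j+c_jx_i+c_ix_j+\text{const}.$$
The vertex values yield $\kappa=1$ and $c=0$.

Now $z_i^2$ is a minor. It is the $(i,j)$ minor of the pair $\frac12x_i^2,\ x_ix_j$ when $k\ge2$, and the $(j,l)$ minor of the pair $x_ix_j,\ x_ix_l$ when $d\ge3$. By (4.2), $\int z_i^2\,d\nu_x=\bar z_i^{\,2}$. Hence $\nu_x=\delta_x$ almost everywhere. Q.E.D.

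These propositions lead to the main theorem.

**Theorem 4.1** Let $\mu$ be a rule, finite or not.

i) For $P_1$, $\mu$ is always reliable.

ii) For $Q_1$ with $d=2$, $\mu$ is reliable if and only if $\mu\in\mathcal R$.

iii) For $P_k$ and $Q_k$ with $k\ge2$, and for $Q_1$ with $d\ge3$, $\mu$ is reliable if and only if it is exact integration.

A rule which is not reliable fails for $(3k)^d-1$ components. For a reliable rule, any $\hat u_n\in E_n$ with $f_n(\hat u_n)-\inf f_n\to0$ are bounded in $E$, and all their weak limit points minimize $f$.

*Proof:* Suppose the condition in ii) or iii) is violated. By the Hahn–Banach theorem, a continuous function separates $\mu$ strictly from $\mathcal R$, or from Lebesgue measure, respectively. After subtracting a constant, Propositions 4.3 and 4.2 and Lemma 2.1 show that $\mu$ fails for $(3k)^d-1$ components.

For $P_1$, and for exact integration, $f_n=f$ on $E_n$. The assertions then follow from (2.1), coercivity, and lower semicontinuity.

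There remains the case $\mu\in\mathcal R$; let $v$ satisfy (4.5) with $\sigma=\mu$. On a mesh square, with local coordinate $\xi=nx-\alpha$, write $u\in E_n$ as $l(x)+n^{-1}c\,\xi_1\xi_2$, with $l$ affine and $c\in\mathbb R^m$. Define there
$$p_nu=l(x)+n^{-1}c\,v(\xi).$$
This agrees with $u$ on the edges, so $p_nu\in E$. Since $u$ is harmonic in each square, the Dirichlet principle and Poincaré's inequality give
$$\|\nabla u\|_2\le\|\nabla p_nu\|_2,\qquad\|p_nu-u\|_2\le n^{-1}\|\nabla p_nu\|_2 .$$
The function $\Psi(z)=W(A+\nabla l+c\otimes(z_2,z_1))$ is convex, because $W$ is convex along rank-one lines. Applying (4.5) on each square, we get
$$f(p_nu)\le f_n(u)+n^{-1}\|b\|_2\|\nabla p_nu\|_2 .$$
Together with (2.1) and coercivity, this shows that $p_n\hat u_n$ is a bounded minimizing sequence for $f$ and that $f_n(\hat u_n)\to\min f$. The sequence $\hat u_n$ is bounded and has the same weak limit points. Q.E.D.

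The last paragraph is the argument of [5, Theorem 2.1], applied with a new prolongation $p_n$. Thus the reliable rules are exactly those which satisfy the second consistency condition of [5] for one of these simple prolongations.

## 5. EXAMPLES

**I. Gauss rules.** All points of a Gauss–Legendre product rule are interior to $C$. By Theorem 3.1, every such rule fails on every $Q_k$ for an isotropic energy of maps $\mathbb R^d\to\mathbb R^d$. With at least $k+1$ points in each direction, Proposition 2.1 applies too. This covers the $2\times2$ rule on bilinear elements and the $2\times2\times2$ rule on trilinear ones.

These two rules integrate all minors exactly, so their sampled distributions satisfy Jensen's inequality for polyconvex functions. The offending integrand is therefore quasiconvex but not polyconvex.

**II. Bilinear elements in the plane.** A quasi-copula has $\int_0^1\partial_2v\,dx_2=x_1$ and $\int_0^1\partial_1v\,dx_1=x_2$. By Jensen's inequality, every $\mu\in\mathcal R$ satisfies
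$$\int h(z_i)\,d\mu\ge\int_0^1h(t)\,dt\quad\text{for all continuous convex }h,\quad i=1,2. \tag{5.1}$$
For a product rule, (5.1) implies (4.5) with $v=x_1x_2$. Hence *a product rule is reliable if and only if neither factor ever underestimates the integral of a convex function*. The trapezoidal rule and its composite forms are reliable; the midpoint rule is not.

The rule with equal weights at the four edge midpoints is also reliable. Here one takes $v$ linear on the four triangles cut out by the diagonals, with value $\frac14$ at the center.

These results are special to the plane. By Theorem 4.1, even the trapezoidal rule fails on trilinear elements, for $26$ components.

**III. Rules exact for quadratics.**

**Proposition 5.1** On any element other than $P_1$, in any dimension $d\ge2$, a finite rule with $\int z_1^2\,d\mu\le\frac13$ fails for eight components.

*Proof:* Let $\mu'$ be the image of $\mu$ under $z\mapsto(z_1,z_2)$. If $\mu'\in\mathcal R$, then (5.1) is an equality for $h=t^2$ and $i=1$. Applying it to $\Lambda t^2\pm h$ with $\Lambda$ large, we see that it is an equality for every smooth $h$. This is impossible for a finite rule.

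Hence $\mu'\notin\mathcal R$. The proof of Theorem 4.1 supplies a periodic bilinear map $\Phi$ into $\mathbb R^8$ and a function $V$ which satisfy the hypothesis of Lemma 2.1 for $\mu'$. Regarded as a function of $d$ variables, $\Phi$ lies in $S^8$. By Fubini's theorem, the function $F\mapsto V(Fe_1,Fe_2)$ has quasiconvex envelope at least $V^{qc}(0)$ at the origin. Lemma 2.1 therefore applies to $\mu$. Q.E.D.

In particular this covers Simpson's rule and the Lobatto rules of higher order. We have not determined the least number of components for which they fail when $k\le2$.

**IV. A fixed integrand.** In the failures above the integrand depends on the rule, and for smooth integrands this cannot be avoided.

**Proposition 5.2** Let $W$ be as in Definition 2.3. There is $\delta>0$ with the following property. Suppose that on each element $\mu$ integrates the gradients of functions in $S$ exactly, and integrates every $1$-Lipschitz function with error at most $\delta$. Then $\inf f_n\to\min f$ for all $A$ and $b$.

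*Proof:* Decrease $\gamma$ so that $W-\gamma|F|^2$ is admissible. Put $F=A+\nabla u$, and let $\bar F$ be its mean on each element. The rule integrates $W(\bar F)+DW(\bar F)(F-\bar F)$ exactly. By the equivalence of norms on polynomials, the remainder has, in local coordinates, Lipschitz constant at most $c\sup|D^2W|$ times the mean of $|F-\bar F|^2$. For small $\delta$, therefore,
$$f_n(u)\ge f(u)-\gamma\|F-\bar F\|_2^2=\int_\Omega\big[W(F)-\gamma|F|^2+\gamma|\bar F|^2-b\cdot u\big]dx .$$
The right side is coercive. If $u_n$ converges weakly to $u$, then $\bar F_n$ converges weakly to $A+\nabla u$, and the lower limit of the right side is at least $f(u)$. Now use (2.1). Q.E.D.

On $Q_k$, then, each such integrand is handled correctly by all Gauss rules of sufficiently high order, while no Gauss rule handles all of them.
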